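\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\obj}{\Phi_{\textup{obj}}}
\newcommand{\lc}{\operatorname{lc}}

\title[Graph Neural Networks for Nonconvex Quadratic Programs]{Graph Neural Networks for Nonconvex Quadratic Programs: One Marked Node per Negative Eigenvalue}
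\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Message-passing graph neural networks (GNNs) represent the optimal values of convex linearly constrained quadratic programs, but one negative eigenvalue in the objective can make them fail. This paper determines what each negative eigenvalue costs. We consider subgraph GNNs, which mark $k$ nodes, pass messages, and pool over the choices of marks. We prove that they universally represent the optimal values of programs with at most $r$ negative eigenvalues \textit{if and only if} $k\geq r$. With $r$ marks chosen by linear algebra, a single forward pass represents a global minimizer. For $k<r$ we determine the best worst-case error \textit{exactly}. If the negative eigenvalues have magnitudes at most $\lambda_1\geq\dots\geq\lambda_r$ and some minimizer lies in the unit ball, this error is
\[
\frac14\max_{k<p\leq r}\ \frac{p-k}{\lambda_1^{-1}+\dots+\lambda_p^{-1}}.
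\]
The upper bounds do not depend on the problem size, the constraints, or the positive eigenvalues. General higher-order GNNs can reduce the required order by at most a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{Nonconvex quadratic programming} asks for the global minimum of a possibly indefinite quadratic function over a polyhedron. It includes bilinear programs, concave-cost models, and continuous formulations of assignment and clique problems. The standard measure of how far such a linearly constrained quadratic program (LCQP) is from convexity is the number $r$ of negative eigenvalues of its Hessian. The problem is NP-hard already for $r=1$ \cite{PV}, and it admits an approximation scheme for each fixed $r$ \cite{Vav}.

\paragraph{\textbf{GNNs for optimization}} An optimization problem can be stored as a graph of variables and constraints and given to a graph neural network (GNN). GNNs provably represent the optimal values and solutions of linear programs \cite{LP}, convex LCQPs \cite{QP}, and convex quadratically constrained programs \cite{Wu}. A second-order architecture suffices for semidefinite programs \cite{QM}. All of these problems are convex. For nonconvex ones there are counterexamples \cite{QP,Wu}. The positive results we know of either exclude the problematic symmetries by assumption or remove them with a random feature on every node \cite{MILP,QP}.

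\paragraph{\textbf{The cost of nonconvexity}} Our starting point is the counterexample of Chen, Chen, Liu, Wang, and Yin \cite[Section 3]{QP}. They observe that no message-passing GNN distinguishes the objectives $\frac12(x_1^2+x_2^2)$ and $x_1x_2$ on the square $[-1,1]^2$. The second objective has only one negative eigenvalue, and the failure disappears when one variable is marked. Marking $k$ nodes in all possible ways and pooling the results is a standard way to strengthen a GNN while keeping it deterministic and permutation invariant \cite{PW,OSAN}. This suggests the following question:
\begin{equation}\label{eq:question}
\begin{aligned}
&\textit{How many marks does a GNN need for LCQPs with $r$ negative}\\
&\textit{eigenvalues, and how accurate can it be with fewer?}
\end{aligned}
\end{equation}
It is not obvious that any function of $r$ suffices. The constraints can encode arbitrary graphs, and no fixed number of marks distinguishes all graphs \cite{CFI,OSAN}.

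Several earlier ideas enter our answer. Averaging over color classes preserves optimality in convex programs \cite{GKMS,MKK,QP,ZC}. Marked GNNs form a strict hierarchy \cite{OSAN}, and their power depends on the order of pooling \cite{Zhang}. Links between eigenspaces and symmetry breaking are known in graph isomorphism testing \cite{BGM,RS}. For constraint satisfaction and graph partitioning, the number of extreme eigenvalues bounds the level of a semidefinite hierarchy needed for a good approximation \cite{BRS,GS}. To our knowledge, question \eqref{eq:question} has not been studied.

\paragraph{\textbf{Contributions}} We answer both parts of \eqref{eq:question} with matching bounds.
\begin{itemize}
\item (Sufficiency). GNNs with $r$ marks universally represent boundedness and the optimal value. One suitably marked copy of the graph suffices for a global minimizer. The case $r=0$ is the convex setting of \cite{QP}.
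\item (Necessity and exact error). For every $k$ and every bound on the negative spectrum, we determine the optimal worst-case error of GNNs with $k$ marks. It is positive whenever $k<r$. The lower bound allows marks on constraints and any order of pooling.
\item (Other architectures). Any architecture within the Weisfeiler--Leman hierarchy obeys almost the same lower bound, with its order multiplied by a constant.
\end{itemize}

\section{Preliminaries}

We study the problem
\begin{equation}\label{eq:LCQP}
\min_{x\in\bR^n}~~ f(x)=\tfrac12x^\top Qx+c^\top x,\quad\textup{s.t.}~~Ax\circ b,\ l\leq x\leq u,
\end{equation}
with $Q$ symmetric, $A\in\bR^{m\times n}$, $\circ\in\{\leq,=,\geq\}^m$, and possibly infinite bounds. Let $X$ be the feasible set and let $\obj=\inf_X f\in\bR\cup\{\pm\infty\}$. By the Frank--Wolfe theorem \cite{FW}, a quadratic function with a finite infimum on a polyhedron attains it. Norms are Euclidean, eigenvalues are counted with multiplicity, and $[p]=\{1,\dots,p\}$.

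\paragraph{\textbf{Graph representation}} We use the LCQP-graph of \cite{QP}. Its node set is $\calN=V\sqcup W$, where $V$ indexes the constraints and $W$ the variables. The attribute of $i\in V$ is $(b_i,\circ_i)$ and that of $j\in W$ is $(c_j,l_j,u_j)$. We store the attribute and type of a node $v$ in a real vector $a_v$, using flags for discrete data and infinite bounds. The symmetric edge weights are $\omega(i,j)=A_{ij}$ and $\omega(j,j')=Q_{jj'}$, and weight zero means no edge. The space $\calG^{m,n}$ of these graphs is a finite disjoint union of Euclidean spaces.

\paragraph{\textbf{Marked GNNs}} Given a tuple of \textit{marks} $S=(v_1,\dots,v_k)\in\calN^k$, message passing on $(G,S)$ computes
\begin{align*}
h^0(v;S)&=\mathsf{upd}_0\big(a_v,\bI_{v=v_1},\dots,\bI_{v=v_k}\big),\\
h^t(v;S)&=\mathsf{upd}_t\Big(h^{t-1}(v;S),\sum_{v':\,\omega(v,v')\neq0}\mathsf{msg}_t\big(h^{t-1}(v';S),\omega(v,v')\big)\Big),\quad 1\leq t\leq L.
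\end{align*}
As in \cite{QP}, the depth and widths are arbitrary and the trainable maps are arbitrary continuous functions. We write $h=h^L$.

\begin{definition}[Spaces of marked GNNs]\label{def:gnn}
A \emph{$k$-marked GNN} starts from the array $h(v_0;v_1,\dots,v_k)$ and sums out its $k+1$ indices over $\calN$, one at a time and in any fixed order. It applies a continuous map after each sum and returns a real number. These networks form the class $\calF_k$.

The node-level class $\calF_k^W$ acts on a single marked graph. It consists of the maps
\[
F_W(G,S)_j=\rho\Big(\sum_{v\in\calN}h(v;S),\,h(j;S)\Big),\quad j\in W,
\]
with $\rho$ continuous.
\end{definition}

For $k=0$ these are the two classes of \cite{QP}, with the node type stored as a feature.

\paragraph{\textbf{Colors and the restricted problem}} The Weisfeiler--Leman (WL) test on $(G,S)$ starts from $C^0(v)=(a_v,\bI_{v=v_1},\dots,\bI_{v=v_k})$. The color $C^t(v)$ consists of $C^{t-1}(v)$ and the multiset of pairs $(C^{t-1}(v'),\omega(v,v'))$ over the neighbors of $v$. We call $C(v)=C^{2(m+n)}(v)$ the \textit{color} of $v$, and write $\chi(G,S)$ for the multiset of colors. After this many rounds the test has stabilized on the disjoint union of any two marked graphs. Hence nodes of equal color, even in different graphs, have equal attributes and equal total edge weight to each color class.

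Let $U_S\subset\bR^n$ be the space of vectors that are constant on the color classes of $W$. The orthogonal projector $P_S$ onto $U_S$ averages over these classes. Define
\begin{equation}\label{eq:Psi}
\Psi(G,S)=\inf_{x\in X\cap U_S}f(x),\qquad \Psi_k(G)=\min_{S\in\calN^k}\Psi(G,S)\ \geq\ \obj(G).
\end{equation}

\begin{definition}[Spectral classes]\label{def:spec}
Let $\lambda=(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\geq\dots\geq\lambda_r>0$. We call $Q$ \emph{$\lambda$-bounded} if it has at most $r$ negative eigenvalues and the $i$-th smallest of them is at least $-\lambda_i$. The set $\calG^{m,n}(\lambda)$ consists of the LCQPs with $\lambda$-bounded $Q$ that have an optimal solution of norm at most $1$. We put
\[
\Lambda_k(\lambda)=\max_{k<p\leq r}\frac{p-k}{\sum_{i=1}^p\lambda_i^{-1}}\quad\text{if }k<r,\qquad \Lambda_k(\lambda)=0\quad\text{if }k\geq r.
\]
\end{definition}

The radius $1$ is a normalization: radius $R$ multiplies all error bounds by $R^2$. The expression $\Lambda_k$ is known from best $k$-term approximation in sequence spaces \cite{Step}.

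\section{Universal approximation for nonconvex LCQPs}\label{sec:upper}

This section shows that one mark per negative eigenvalue is enough. Feasibility does not involve $Q$ and needs no marks \cite[Section 3]{QP}, so we concentrate on optimal values and solutions.

\begin{assumption}\label{asp}
$\bP$ is a Borel probability measure on $\calG^{m,n}$.
\end{assumption}

\begin{theorem}\label{thm:obj}
Let $\bP$ satisfy Assumption~\ref{asp}, and suppose that $Q$ almost surely has at most $r$ negative eigenvalues. For any $k\geq r$ and $\epsilon>0$, there exist $F_1,F_2\in\calF_k$ such that
\[
\bP\big[F_1(G)\neq\bI_{\obj(G)\in\bR}\big]<\epsilon,\qquad
\bP\big[\obj(G)\in\bR\ \textup{ and }\ F_2(G)\neq\obj(G)\big]<\epsilon.
\]
\end{theorem}

Exact equality is possible because the trainable maps are arbitrary continuous functions. With multilayer perceptrons it holds up to any prescribed tolerance.

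For solutions we cannot pool over the marks, since a nonconvex LCQP may have no minimizer that respects its symmetries. We choose one tuple instead. Call $S$ \textit{spanning} if no eigenvector of $Q$ with a negative eigenvalue vanishes on all the marked variables. If $Q$ has $r$ negative eigenvalues, arrange corresponding orthonormal eigenvectors as the columns of an $n\times r$ matrix. The indices of any $r$ linearly independent rows form a spanning tuple.

\begin{theorem}\label{thm:sol}
Let $\bP$ satisfy Assumption~\ref{asp} and $\bP[\obj(G)\in\bR]=1$. For any $k\geq0$ and $\epsilon>0$, there exists $F_W\in\calF_k^W$ such that
\[
\bP\big[F_W(G,S)\textup{ is a global minimizer of \eqref{eq:LCQP} for every spanning }S\in\calN^k\big]>1-\epsilon.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. A GNN can represent the restricted problem in \eqref{eq:Psi}, convex or not, because the colors determine it. The main step is therefore to compare the restricted problem with the original one.

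\begin{proposition}\label{prop:key}
Let $x\in X$. Then $P_Sx\in X$ for every $S$, and the following hold.
\begin{enumerate}[(a)]
\item If $S$ is spanning, then $f(P_Sx)\leq f(x)$.
\item If $Q$ is $\lambda$-bounded and $k\geq0$, then some $S\in W^k$ satisfies
\[
f(P_Sx)\leq f(x)+\tfrac12\Lambda_k(\lambda)\|x\|^2.
\]
\end{enumerate}
\end{proposition}

The reason is that $U_S$ is invariant under $Q$. Marking variable $j$ puts the unit vector $e_j$ into $U_S$, and with it the projection of $e_j$ onto every eigenspace. Once these projections span the negative eigenspaces, averaging removes only directions of nonnegative curvature. The color classes may still be large, and the marked graph need not be determined up to isomorphism.

\paragraph{\textbf{An illustrative example}} For $s\in\{0,1\}$, consider
\begin{equation}\label{eq:example}
\begin{aligned}
\min_{x,y\in[-1,1]^2}~~x_0x_1,\quad\textup{s.t.}~~&x_0+x_1=0,\quad y_0+y_1\leq0,\\
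&y_0\geq x_0,\quad y_1\geq x_1,\quad y_0\geq x_s,\quad y_1\geq x_{1-s}.
\end{aligned}
\end{equation}
Call the wiring \textit{straight} if $s=0$ and \textit{crossed} if $s=1$.

\textit{(Observation I).} With straight wiring, $x=y=(1,-1)$ is optimal and has value $-1$. Crossed wiring forces $y_0,y_1\geq|x_0|$, so $x=0$ and the value is $0$.

\textit{(Observation II).} Exchanging the subscripts $0$ and $1$ is a symmetry of both instances. Without marks, $x_0$ and $x_1$ always have equal features, so the wiring is invisible.

\textit{(Observation III).} A mark on $x_0$ is spanning and reveals the wiring. A mark on the constraint $y_0+y_1\leq0$ preserves the symmetry and reveals nothing.

\section{The capacity of GNNs with fewer marks}\label{sec:lower}

\subsection{The exact worst-case error}\label{sec:exact}

Proposition~\ref{prop:key} places the optimal value in the interval $[\Psi_k-\frac12\Lambda_k,\Psi_k]$. A network has access to much more information than $\Psi_k$. Our main theorem shows that, in the worst case, it still cannot improve on the midpoint of this interval.

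\begin{theorem}\label{thm:exact}
Let $k\geq0$ and let $\lambda$ be as in Definition~\ref{def:spec}.
\begin{enumerate}[(a)]
\item For any $m,n$, any $\bP$ satisfying Assumption~\ref{asp} and $\bP[G\in\calG^{m,n}(\lambda)]=1$, and any $\epsilon>0$, there exists $F\in\calF_k$ such that
\[
\bP\big[|F(G)-\obj(G)|>\tfrac14\Lambda_k(\lambda)\big]<\epsilon.
\]
\item For any $0\leq E<\frac14\Lambda_k(\lambda)$, there exist $m,n$ and $G_0,G_1\in\calG^{m,n}(\lambda)$, differing in a single constraint, such that
\[
\obj(G_0)-\obj(G_1)>2E\qquad\text{and}\qquad F(G_0)=F(G_1)\ \text{ for all }F\in\calF_k.
\]
Thus every $F\in\calF_k$ has error greater than $E$ on one of the two instances.
\end{enumerate}
\end{theorem}

Apply part (b) to the uniform distribution on $\{G_0,G_1\}$. Together with Theorem~\ref{thm:obj}, it gives the threshold.

\begin{corollary}
The class $\calF_k$ approximates $\obj$ to arbitrary accuracy in probability, for all sizes and all distributions of feasible and bounded LCQPs with at most $r$ negative eigenvalues, if and only if $k\geq r$.
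\end{corollary}

Table~\ref{tab} lists three special cases. For its last row, the Cauchy--Schwarz inequality gives $\sum_{i\leq p}\lambda_i^{-1}\geq p^2/T$. Hence $\Lambda_k\leq\max_p(p-k)T/p^2=T/(4k)$, with equality for $2k$ equal values $\lambda_i=T/(2k)$.

\begin{table}[h]
\centering
\caption{Optimal worst-case error of $k$-marked GNNs.}\label{tab}
\begin{tabular}{lll}
\toprule
Negative spectrum & Marks & Error\\
\midrule
any $\lambda$ & $k=0$ & $\lambda_1/4$\\
$\lambda_1=\dots=\lambda_r$ & $0\leq k\leq r$ & $(1-k/r)\,\lambda_1/4$\\
the worst $\lambda$ with $\sum_i\lambda_i\leq T$, any $r$ & $k\geq1$ & $T/(16k)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textbf{The counterexample}} The construction for part (b), given in Appendix~\ref{app:lower}, uses $p>k$ copies of the pair $(x_0,x_1)$ in \eqref{eq:example}. Each copy has many attached pairs $(y_0,y_1)$, some straight and some crossed. The average of a crossed pair is at least $|x_0|$, while that of a straight pair can be zero. A tree of linear inequalities selects and adds these averages, using polynomials over a finite field to make the selections.

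In $G_0$, one selection consists entirely of crossed pairs. This limits the sum of the $p$ quantities $|x_0|$ to about $k$. In $G_1$, every selection contains at most about a $k/p$ fraction of crossed pairs, because a polynomial of degree $k$ has at most $k$ roots. All $p$ negative directions can then be used in full. However, a polynomial of degree $k$ can vanish at any $k$ prescribed points. The instances can therefore be aligned on all marked copies, and on the other copies the wiring is invisible.

\subsection{Higher-order GNNs save at most a constant factor}\label{sec:higher}

Definition~\ref{def:gnn} does not allow differently marked copies to exchange messages. To cover architectures that do, we use the bijective $k$-pebble game \cite{Hella}. In each round Spoiler lifts one of $k$ pairs of pebbles. Duplicator names a bijection between the two node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the correspondence between pebbled nodes always preserves equality, attributes, and edge weights.

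We say that a function on $\calG^{m,n}$ has \textit{order $k$} if it takes equal values on any two graphs for which Duplicator wins. This includes all GNNs whose separation power is bounded by the $(k-1)$-dimensional folklore WL test \cite{CFI,Hella}. Members of $\calF_k$ have order $k+2$: $k$ pebbles hold the marks and two follow the messages.

\begin{theorem}\label{thm:higher}
For every $\eta\in(0,1)$ there is an integer $K$ with the following property. For any $k\geq1$ and any $\lambda$ with $r>Kk$, there exist $G_0,G_1\in\calG^{m,n}(\lambda)$, with $m,n=O_\eta(r)$, on which all functions of order $k$ agree and for which
\[
\obj(G_0)-\obj(G_1)\geq\tfrac12(1-\eta)\Lambda_{Kk}(\lambda).
\]
\end{theorem}

The best worst-case error at order $k\geq2$ therefore lies between $\frac14(1-\eta)\Lambda_{Kk}(\lambda)$ and $\frac14\Lambda_{k-2}(\lambda)$. In particular, the order needed for $r\geq1$ negative eigenvalues is $\Theta(r)$. The proof, in Appendix~\ref{app:higher}, adapts the random linear systems of Atserias and Dawar \cite{AD}.

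\subsection{Discussions}

\paragraph{\textbf{Choosing the marks}} A spanning tuple depends only on $Q$, so it can be reused when the linear term or the constraints change. It can also be much shorter than $r$. For example, one mark suffices if the negative eigenvalues are simple and their eigenvectors are all nonzero at some common coordinate. If a program has integer variables, Proposition~\ref{prop:key} remains valid when these are marked in addition, since $P_S$ then fixes their coordinates.

\paragraph{\textbf{Scope}} Like the theorems of \cite{QP}, our positive results assert the existence of a network and give no useful bound on its size. Efficient exact networks should not be expected, in view of \cite{PV}. The lower bounds concern the worst case over all problem sizes. The instances in Theorem~\ref{thm:exact}(b) are large and highly symmetric, while those in Theorem~\ref{thm:higher} have size linear in $r$.

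\section{Conclusions and future directions}

The negative spectrum of the objective determines the worst-case performance of marked GNNs on LCQPs. Exactly $r$ marks are needed for $r$ negative eigenvalues, and $k$ marks achieve error $\Lambda_k(\lambda)/4$ and no less. We have not determined the best constant in the $\Theta(r)$ bound for general higher-order GNNs. It also remains open whether instances of size polynomial in $r$ and the inverse accuracy can approach the exact error, and what replaces the negative spectrum when the constraints are nonconvex.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

The first lemma is the averaging argument of \cite{GKMS,MKK,QP}, written as an identity that does not require convexity.

\begin{lemma}\label{lem:avg}
For any $(G,S)$, the projector $P=P_S$ satisfies $PX\subset X$, $PQ=QP$, and
\begin{equation}\label{eq:split}
f(Px)=f(x)-\tfrac12(x-Px)^\top Q(x-Px),\quad x\in\bR^n.
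\end{equation}
If variable $j$ is marked and $\Pi$ is the orthogonal projector onto an eigenspace of $Q$, then $\Pi e_j\in U_S$.
\end{lemma}

\begin{proof}
Let $U'\subset\bR^m$ consist of the vectors that are constant on the color classes of $V$, and let $P'$ be its orthogonal projector. Stability of the colors gives $AU_S\subset U'$, $A^\top U'\subset U_S$, and $QU_S\subset U_S$. The first two inclusions imply $AP=P'AP=P'A$. The third implies $PQ=QP$, since $Q$ is symmetric.

Thus $(APx)_i$ is an average of left-hand sides of constraints that share the attribute $(b_i,\circ_i)$. Likewise, $(Px)_j$ is an average of variables that share their bounds. This proves $PX\subset X$. Identity \eqref{eq:split} follows from $Pc=c$ and $PQ(I-P)=0$.

A marked variable forms a color class by itself, so $e_j\in U_S$. Since $\Pi$ is a polynomial in $Q$, also $\Pi e_j\in U_S$.
\end{proof}

The next lemma is a greedy column selection bound.

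\begin{lemma}\label{lem:greedy}
Let $\Pi$ be an orthogonal projector of rank $d\geq1$ on $\bR^n$. For any $x\in\bR^n$ and any integer $0\leq s\leq d$, there are indices $j_1,\dots,j_s$ with
\[
\operatorname{dist}\big(\Pi x,\operatorname{span}\{\Pi e_{j_1},\dots,\Pi e_{j_s}\}\big)^2\leq(1-s/d)\,\|\Pi x\|^2.
\]
\end{lemma}

\begin{proof}
Suppose that $t<d$ independent columns of $\Pi$ have been chosen. Let $R$ project onto their orthogonal complement within the range of $\Pi$. The current squared distance is $\|Rx\|^2$. We have
\[
\sum_j\langle x,Re_j\rangle^2=\|Rx\|^2,\qquad\sum_j\|Re_j\|^2=d-t.
\]
Hence some $j$ satisfies $Re_j\neq0$ and $\langle x,Re_j\rangle^2/\|Re_j\|^2\geq\|Rx\|^2/(d-t)$. Adding column $j$ enlarges the span by the orthogonal direction $Re_j$. This multiplies the squared distance by at most $(d-t-1)/(d-t)$. The product of these factors over $t<s$ is $1-s/d$.
\end{proof}

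\begin{proof}[Proof of Proposition~\ref{prop:key}]
Feasibility of $P_Sx$ is part of Lemma~\ref{lem:avg}.

(a) Let $\Pi$ project onto a negative eigenspace. A vector of that eigenspace is orthogonal to $\Pi e_j$ exactly when its $j$-th coordinate vanishes. Since $S$ is spanning, the vectors $\Pi e_j$ with $j$ marked span the eigenspace. By Lemma~\ref{lem:avg}, $U_S$ contains all negative eigenspaces. Therefore $Q$ is positive semidefinite on $U_S^\perp$, and \eqref{eq:split} gives the claim.

(b) Decreasing or deleting entries of $\lambda$ cannot increase $\Lambda_k(\lambda)$. We may thus assume that the negative eigenvalues are exactly $-\lambda_1,\dots,-\lambda_r$. If $k\geq r$, take a spanning tuple, padded with arbitrary marks, and apply (a).

Suppose that $k<r$. Let $\Pi_i$ project onto the eigenspace of $-\lambda_i$, let $d_i$ be its rank, and put $w_i=\|\Pi_ix\|^2/d_i$. Then $\sum_{i=1}^r w_i\leq\|x\|^2$. Let $B\subset[r]$ index the $k$ largest of the numbers $\lambda_iw_i$. For each negative eigenspace, use Lemma~\ref{lem:greedy} to choose as many marks as that eigenspace has indices in $B$. Together these form a tuple $S\in W^k$.

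Consider a negative eigenspace with projector $\Pi$ and rank $d$ that received $s$ marks. Lemma~\ref{lem:avg} shows that $\Pi$ commutes with $P_S$ and that
\[
\|\Pi(x-P_Sx)\|^2=\operatorname{dist}(\Pi x,U_S)^2\leq(1-s/d)\|\Pi x\|^2=\sum_{i\notin B:\ \Pi_i=\Pi}w_i.
\]
Dropping the nonnegative eigenvalues in \eqref{eq:split}, we obtain
\begin{equation}\label{eq:tail}
f(P_Sx)-f(x)\leq\frac12\sum_{i\notin B}\lambda_iw_i.
\end{equation}

To bound this sum, note that
\begin{equation}\label{eq:cube}
\sum_{i=1}^rt_i-k\leq\Lambda_k(\lambda)\sum_{i=1}^r\frac{t_i}{\lambda_i}\qquad\text{for all }t\in[0,1]^r.
\end{equation}
Both sides are affine, so it suffices to check a vertex with $p$ ones. For $p\leq k$ the left side is nonpositive. For $p>k$ we have $\sum_i t_i/\lambda_i\geq\sum_{i\leq p}\lambda_i^{-1}$, and the definition of $\Lambda_k$ applies.

Let $\theta=\max_{i\notin B}\lambda_iw_i$. If $\theta=0$, then \eqref{eq:tail} finishes the proof. Otherwise, put $t_i=\min\{1,\lambda_iw_i/\theta\}$, so that $t_i=1$ on $B$. By \eqref{eq:cube},
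\[
\sum_{i\notin B}\lambda_iw_i=\theta\Big(\sum_it_i-k\Big)\leq\Lambda_k(\lambda)\sum_i\frac{\theta t_i}{\lambda_i}\leq\Lambda_k(\lambda)\sum_iw_i\leq\Lambda_k(\lambda)\|x\|^2.\qedhere
\]
\end{proof}

We now pass from colors to networks. The use of Lusin's theorem follows \cite{LP,QP}.

\begin{lemma}\label{lem:real}
Let $\bP$ satisfy Assumption~\ref{asp}, let $k\geq0$, and let $\epsilon>0$.
\begin{enumerate}[(a)]
\item If a Borel function $T:\calG^{m,n}\to\bR$ depends only on the multiset of all $\chi(G,S)$, $S\in\calN^k$, then $\bP[F\neq T]<\epsilon$ for some $F\in\calF_k$.
\item If $Y(G,S)\in\bR^n$ is Borel in $G$ and $Y(G,S)_j$ depends only on $\chi(G,S)$ and $C(j)$, then some $F_W\in\calF_k^W$ satisfies $\bP[F_W(G,S)=Y(G,S)\textup{ for all }S]>1-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=2(m+n)^{k+1}$. For a vector $z$, let $\mu(z)$ list its monomials of degree at most $M$. By interpolation, a signed measure on at most $M$ points vanishes if all these monomials integrate to zero. Hence $\sum_z\mu(z)$ determines a multiset of at most $M/2$ vectors. Similarly, $\sum\omega\,\mu(z,\omega)$ determines a multiset of at most $M/2$ pairs $(z,\omega)$ with $\omega\neq0$.

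Take $L=2(m+n)$, let every update concatenate its arguments, and set $\mathsf{msg}_t(z,\omega)=\omega\,\mu(z,\omega)$. By induction on the layer, the feature $h(v;S)$ and the color $C(v)$ determine each other, across all marked graphs of the given size. The messages vanish at $\omega=0$, so $h(v;S)$ is polynomial in the data on each Euclidean piece of $\calG^{m,n}$. Define the continuous maps
\[
\theta(G,S)=\sum_{v\in\calN}\mu(h(v;S)),\qquad\Theta(G)=\sum_{S\in\calN^k}\mu(\theta(G,S)).
\]
The first determines $\chi(G,S)$, and the second determines the multiset of all $\chi(G,S)$.

For (a), Lusin's theorem gives a compact set $\mathcal K$ of probability greater than $1-\epsilon$ on which $T$ is continuous. On $\mathcal K$ we can write $T=\rho\circ\Theta$. The map $\Theta:\mathcal K\to\Theta(\mathcal K)$ is a quotient map by compactness, so $\rho$ is continuous. Extend $\rho$ by Tietze's theorem. Then $F=\rho\circ\Theta$ lies in $\calF_k$, with the first application of $\mu$ included in the last update.

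For (b), choose $\mathcal K$ so that all the finitely many maps $Y(\cdot,S)$ are continuous on it. Apply the same argument to $(G,S,j)\mapsto(\theta(G,S),\mu(h(j;S)))$ on the compact space $\mathcal K\times\calN^k\times W$.
\end{proof}

\begin{lemma}\label{lem:quot}
The value $\Psi(G,S)$ is Borel in $G$ and depends only on $\chi(G,S)$. Moreover, there is a map $Y$ satisfying the hypotheses of Lemma~\ref{lem:real}(b) such that $Y(G,S)$ minimizes $f$ on $X\cap U_S$ whenever $\Psi(G,S)$ is finite.
\end{lemma}

\begin{proof}
Substitute one variable $y_J$ for all variables in a color class $J$, and keep one constraint from each class. The resulting LCQP is built from the attributes, the class sizes, and the sums $\sum_{j\in J}A_{ij}$ and $\sum_{j'\in J}Q_{jj'}$. All of these are determined by $\chi(G,S)$, and the optimal value is $\Psi(G,S)$.

Order the classes lexicographically by the feature vectors constructed in Lemma~\ref{lem:real}. If $\Psi(G,S)$ is finite, the optimal set is closed and nonempty by the Frank--Wolfe theorem. Its points of least norm form a nonempty compact set. Let $y$ be the lexicographically smallest of them, and put $Y(G,S)_j=y_J$ for $j\in J$. If $\Psi(G,S)$ is infinite, put $Y(G,S)=0$. Then $Y(G,S)_j$ depends only on $\chi(G,S)$ and $C(j)$.

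On each Euclidean piece of $\calG^{m,n}$, the classes and their order are decided by finitely many polynomial comparisons. Hence $Y$, the finite part of $\Psi$, and the sets $\{\Psi=\pm\infty\}$ are first-order definable over the reals. They are semialgebraic by the Tarski--Seidenberg theorem, and thus Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
Almost surely there is a spanning $k$-tuple. Proposition~\ref{prop:key}(a) then gives $\Psi_k(G)=\obj(G)$, including when the value is infinite. By Lemma~\ref{lem:quot}, we may apply Lemma~\ref{lem:real}(a) to $\bI_{\Psi_k\in\bR}$, and to $\Psi_k$ with its infinite values replaced by zero. This yields $F_1$ and $F_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sol}]
Apply Lemma~\ref{lem:real}(b) to the map $Y$ of Lemma~\ref{lem:quot}. For spanning $S$, Proposition~\ref{prop:key}(a) gives $\Psi(G,S)=\obj(G)$. When this value is finite, $Y(G,S)$ is therefore a global minimizer.
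\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Let $G\in\calG^{m,n}(\lambda)$. Apply Proposition~\ref{prop:key}(b) to a minimizer of norm at most $1$ to get
\[
0\leq\Psi_k(G)-\obj(G)\leq\tfrac12\Lambda_k(\lambda).
\]
Put $T=\Psi_k-\frac14\Lambda_k(\lambda)$ where $\Psi_k$ is finite, and $T=0$ elsewhere. Then $|T-\obj|\leq\frac14\Lambda_k(\lambda)$ on $\calG^{m,n}(\lambda)$. Lemmas~\ref{lem:quot} and~\ref{lem:real}(a) provide the network.
\end{proof}

The rest of this appendix proves part (b), where necessarily $k<r$. The idea of moving a discrepancy away from the marks comes from \cite{CFI}. The recursive use of root counting resembles the sum-check protocol \cite{LFKN}.

\subsection{The two instances}\label{app:inst}

Choose $p$ attaining the maximum in $\Lambda_k(\lambda)$, and set
\[
\tau_p=\Big(2\sum_{i=1}^p\lambda_i^{-1}\Big)^{-1},\qquad\text{so that}\qquad\tau_p(p-k)=\tfrac12\Lambda_k(\lambda).
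\]
Fix $0<\tau<\tau_p$ and a prime $q>p$ large enough that
\[
\kappa:=\frac kp+\frac{k+1}q<1.
\]
We regard $[p]$ as a subset of $\bF_q$.

Build a rooted tree whose \textit{inner vertices} are the words $w$ over $\bF_q$ of length $|w|\leq k+1$. The children of $w$ are the words $wj$ with $j\in J_w$, where
\[
(J_w,d_w)=\begin{cases}(\bF_q,\,1),&|w|\leq k,\\ ([p],\,k),&|w|=k+1.\end{cases}
\]
The \textit{leaves} have length $k+2$, and we write $i(w)\in[p]$ for the last letter of a leaf $w$. For an inner vertex $w$, let $\calP_w$ be the space of polynomials in $\bF_q[Z]$ of degree at most $d_w$. For $g\in\calP_w$, let $\lc(g)$ be the coefficient of $Z^{d_w}$, which may be zero.

In what follows, $i\in[p]$, $\sigma\in\bF_2$, and $\gamma\in\bF_q$. There are variables $\xi_{i,\sigma}$, variables $y_{w,\gamma,\sigma}$ for each leaf $w$, and variables $z_{w,\gamma}$ for each tree vertex $w$. All lie in $[-1,1]$. For $s\in\{0,1\}$, the instance $G_s$ minimizes $\tau\sum_i\xi_{i,0}\xi_{i,1}$ subject to
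\begin{align}
\xi_{i,0}+\xi_{i,1}&=0,\label{c1}\\
y_{w,\gamma,\sigma}&\geq\xi_{i(w),\sigma}&&(w\text{ a leaf}),\label{c2}\\
y_{w,\gamma,\sigma}&\geq\xi_{i(w),\,\sigma+\bI_{\gamma=0}}&&(w\text{ a leaf}),\label{c3}\\
z_{w,\gamma}&\geq\tfrac12(y_{w,\gamma,0}+y_{w,\gamma,1})&&(w\text{ a leaf}),\label{c4}\\
z_{w,\lc(g)}&\geq\frac1{|J_w|}\sum_{j\in J_w}z_{wj,\,g(j)}&&(w\text{ inner},\ g\in\calP_w),\label{c5}\\
z_{\emptyset,s}&\leq\kappa.\label{c6}
\end{align}
Every listed constraint is a separate node, even when \eqref{c2} and \eqref{c3} coincide. The wiring at $(w,\gamma)$ is crossed if $\gamma=0$ and straight otherwise. Only \eqref{c6} depends on $s$.

Finally, we rescale. The actual variables of the LCQP are
\[
x_{i,\sigma}=\sqrt{\tau/\lambda_i}\;\xi_{i,\sigma},\qquad \varepsilon\,y_{w,\gamma,\sigma},\qquad\varepsilon\,z_{w,\gamma},
\]
where $\varepsilon>0$ satisfies $\tau/\tau_p+n\varepsilon^2\leq1$. The whole box then lies in the unit ball. The objective becomes $\sum_i\lambda_ix_{i,0}x_{i,1}$, whose Hessian has negative eigenvalues $-\lambda_1,\dots,-\lambda_p$. The origin is feasible, so $G_0,G_1\in\calG^{m,n}(\lambda)$. We continue to write the unscaled variables. All node maps below match variables with the same scale factor.

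\begin{lemma}\label{lem:values}
$\obj(G_0)\geq-\tau\kappa p$ and $\obj(G_1)=-\tau p$.
\end{lemma}

\begin{proof}
By \eqref{c1}, the objective equals $-\tau\sum_i\xi_{i,0}^2\geq-\tau p$.

In $G_0$, constraints \eqref{c1}--\eqref{c4} give $z_{w,0}\geq|\xi_{i(w),0}|$ at every leaf. Apply \eqref{c5} with $g=0$ at every inner vertex, and then \eqref{c6}. This yields
\[
\kappa\geq z_{\emptyset,0}\geq\frac1p\sum_i|\xi_{i,0}|\geq\frac1p\sum_i\xi_{i,0}^2.
\]

For $G_1$, put $\xi_{i,\sigma}=(-1)^\sigma$, $y_{w,0,\sigma}=1$, and $z_{w,0}=1$. For $\gamma\neq0$, put $y_{w,\gamma,\sigma}=(-1)^\sigma$ and
\[
z_{w,\gamma}=\begin{cases}0,&w\text{ a leaf},\\ k/p+(k+1-|w|)/q,&w\text{ inner}.\end{cases}
\]
The bounds, \eqref{c1}--\eqref{c4}, and \eqref{c6} hold. Constraint \eqref{c5} holds when $\lc(g)=0$, since its left side is $1$. When $\lc(g)\neq0$, the polynomial $g$ has at most $d_w$ roots. The right side of \eqref{c5} is then at most $k/p$ if $|w|=k+1$, and at most $1/q+k/p+(k-|w|)/q$ otherwise. So this point is feasible, and its value is $-\tau p$.
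\end{proof}

\subsection{Indistinguishability}

Define \textit{block $i$} to consist of the nodes $\xi_{i,\sigma}$ together with the nodes $y_{w,\gamma,\sigma}$, \eqref{c2}, and \eqref{c3} at all leaves with $i(w)=i$. Each node of a block has a \textit{twin}, obtained by changing $\sigma$. Exchanging all twins in one block is an automorphism of $G_s$. Consequently, twins in a block without marks have equal features at every layer.

A \textit{shift system} consists of elements $\delta_w\in\bF_q$ for all tree vertices and polynomials $\pi_w\in\calP_w$ for the inner ones, such that
\begin{equation}\label{eq:shift}
\delta_\emptyset=1,\qquad\lc(\pi_w)=\delta_w,\qquad\delta_{wj}=\pi_w(j).
\end{equation}
It defines a bijection $\varphi$ from the nodes of $G_0$ to those of $G_1$. On nodes indexed by $w$, this map replaces $\gamma$ by $\gamma+\delta_w$ and $g$ by $g+\pi_w$. It fixes the remaining nodes, namely $\xi_{i,\sigma}$, \eqref{c1}, and \eqref{c6}.

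\begin{lemma}\label{lem:align}
Suppose that $\delta_w=0$ for every leaf $w$ such that block $i(w)$ contains a mark of $S$. Then, for every choice of message-passing maps and all $t$ and $v$,
\[
h^t_{G_0}(v;S)=h^t_{G_1}(\varphi v;\varphi S).
\]
\end{lemma}

\begin{proof}
The map $\varphi$ preserves attributes and blocks. By \eqref{eq:shift}, it sends the variables of constraint \eqref{c5} for $(w,g)$ to the corresponding variables of that constraint for $(w,g+\pi_w)$. It also sends $z_{\emptyset,0}$ to $z_{\emptyset,1}$, as \eqref{c6} requires. It preserves the edges of $Q$, \eqref{c1}, \eqref{c2}, and \eqref{c4}, and the edges between \eqref{c3} and the $y$-variables.

The only edges it may fail to preserve join \eqref{c3} to a $\xi$-variable at a leaf with $\delta_w\neq0$. There it may exchange straight and crossed wiring. By hypothesis, this happens only in unmarked blocks.

Thus the weighted neighbors of $\varphi v$ are the images of those of $v$, except that some nodes in unmarked blocks are replaced by their twins. Such twins have equal features, so the claim follows by induction on $t$.
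\end{proof}

Because pooling may be nested, we must choose the image of each node before seeing the later ones. The height of the tree makes this possible.

\begin{lemma}\label{lem:online}
Suppose that nodes $\nu_0,\dots,\nu_k$ of $G_0$ are revealed in order. One can choose bijections $\varphi_0,\dots,\varphi_k$ between the node sets, with $\varphi_t$ depending only on $\nu_0,\dots,\nu_{t-1}$, so that the following holds. For every $B\subset[p]$ with $|B|\leq k$, some shift system satisfies
\[
\varphi\nu_t=\varphi_t\nu_t\quad(0\leq t\leq k),\qquad\delta_w=0\quad\text{for all leaves with }i(w)\in B.
\]
\end{lemma}

\begin{proof}
We maintain polynomials $\pi_w$ on a prefix-closed set of inner vertices, consistent with \eqref{eq:shift}. Initially this set is empty. The invariant before step $t$ is
\begin{equation}\label{eq:inv}
\pi_w=0\quad\text{whenever $\pi_w$ is defined and }|w|\geq t.
\end{equation}

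For each tree vertex $w^*$, fix a root-to-leaf path through $w^*$. The \textit{extension toward $w^*$} proceeds down this path. At an inner vertex $w$ where $\pi_w$ is undefined, $\delta_w$ is already determined by \eqref{eq:shift}. Let $wj$ be the next vertex of the path, and set
\[
\pi_w=\delta_w(Z-j)\quad\text{if }|w|\leq k,\qquad\pi_w=0\quad\text{if }|w|=k+1.
\]
Every newly treated $w$ with $|w|>t$ has $\delta_w=0$. Indeed, if the polynomial of its parent is new, then it vanishes in the direction of $w$ by construction. If that polynomial is old, then it is zero by \eqref{eq:inv}. Since $k+1>t$, the choice at length $k+1$ is consistent with \eqref{eq:shift}. The extension also satisfies \eqref{eq:inv} with $t+1$ in place of $t$.

On the nodes indexed by $w^*$, let $\varphi_t$ be the shift given by the extension toward $w^*$. On nodes without a tree index, let it be the identity. These sets partition the nodes and each is permuted, so $\varphi_t$ is a bijection. Once $\nu_t$ is revealed, keep only the extension toward its tree index, if it has one.

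After step $k$, all defined polynomials at length $k+1$ are zero. Define the remaining polynomials from the root down by
\[
\pi_w=\delta_wZ\quad\text{if }|w|\leq k,\qquad
\pi_w=\delta_wZ^{k-|B|}\prod_{i\in B}(Z-i)\quad\text{if }|w|=k+1.
\]
This gives a shift system that retains all earlier choices. Every polynomial at length $k+1$ vanishes on $B$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $F\in\calF_k$. List its indices $v_0,\dots,v_k$ as $\nu_0,\dots,\nu_k$, from the outermost sum to the innermost, and take the bijections of Lemma~\ref{lem:online}. For any values of the indices, let $B$ be the set of blocks that contain one of the marks $v_1,\dots,v_k$. Then $|B|\leq k$. By Lemmas~\ref{lem:online} and~\ref{lem:align}, the entry of the feature array of $G_0$ at $(\nu_0,\dots,\nu_k)$ equals that of $G_1$ at $(\varphi_0\nu_0,\dots,\varphi_k\nu_k)$.

For fixed $\nu_0,\dots,\nu_{k-1}$, the map $\varphi_k$ is a bijection. Hence the innermost sums agree, and so do their images under the next continuous map. Repeating this for $\nu_{k-1},\dots,\nu_0$ gives $F(G_0)=F(G_1)$.

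On the other hand, Lemma~\ref{lem:values} gives
\[
\obj(G_0)-\obj(G_1)\geq\tau\Big(p-k-\frac{p(k+1)}q\Big).
\]
As $\tau\uparrow\tau_p$ and $q\to\infty$, the right side tends to $\frac12\Lambda_k(\lambda)>2E$.
\end{proof}

\section{Proof for Section~\ref{sec:higher}}\label{app:higher}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Put $\zeta=\eta/2$, choose $d=4^j\geq\zeta^{-2}$, and set
\[
M=\lceil3(2/\zeta)^d\rceil,\qquad\alpha=(12M2^dd^{3/2})^{-2},\qquad K=\lceil2d/\alpha\rceil.
\]
Let $p>Kk$ attain the maximum in $\Lambda_{Kk}(\lambda)$. Then $2kd\leq\alpha p$.

Identify $[d]$ with $\bF_2^{2j}$. Let $H\subset\bF_2^d$ be the space of value tables of affine functions, and let $\beta_*$ be the table of $t_1t_2+\dots+t_{2j-1}t_{2j}$. We use two standard facts. First, nonzero words of $H^\perp$ have weight at least $4$, because $H$ contains the constants and separates points. Second, $|\sum_t(-1)^{a_t}|=\sqrt d$ for $a\in\beta_*+H$, because this sum is a product of $j$ factors equal to $\pm2$.

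\medskip\noindent\textit{Step 1: a system of checks.} A \textit{check} $e$ consists of a tuple $(i_{e,1},\dots,i_{e,d})\in[p]^d$ and a word $\beta_e\in\bF_2^d$. We claim that there are $Mp$ checks with the following properties.
\begin{enumerate}[(i)]
\item For any $I\subset[p]$ with $|I|\geq\zeta p$ and any $\sigma:I\to\bF_2$, some check has $i_{e,t}\in I$ and $\beta_{e,t}=\sigma(i_{e,t})$ for all $t$.
\item Any $s\leq\alpha p$ checks contain at least $(d-\frac32)s$ distinct indices.
\end{enumerate}
Choose the checks independently and uniformly. Property (i) fails with probability at most $3^p\exp(-Mp(\zeta/2)^d)<1/3$. If (ii) fails for a given set of $s$ checks, then more than $3s/2$ of their $ds$ positions repeat an earlier index. This has probability at most $2^{ds}(ds/p)^{3s/2}$. Hence (ii) fails with probability at most
\[
\sum_{1\leq s\leq\alpha p}\Big(\frac{3Mp}s\Big)^s2^{ds}\Big(\frac{ds}p\Big)^{3s/2}\leq\sum_{s\geq1}4^{-s}=\frac13.
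\]
This proves the claim.

\medskip\noindent\textit{Step 2: the instances.} Take variables $\xi_{i,\sigma}\in[-1,1]$, the objective $\tau_p\sum_i\xi_{i,0}\xi_{i,1}$, and the constraints \eqref{c1}. For each check $e$, add the constraints
\begin{equation}\label{eq:check}
\sum_{t=1}^d\xi_{i_{e,t},\,a_t}\leq\sqrt d,
\end{equation}
where $a$ ranges over $\beta_e+H$ in $G_0$ and over $\beta_*+H$ in $G_1$. Rescale the variables as in Appendix~\ref{app:inst}, with $\tau=\tau_p$. Both instances then lie in $\calG^{m,n}(\lambda)$, with $n=2p$ and $m=p+2dMp$.

In $G_1$ the point $\xi_{i,\sigma}=(-1)^\sigma$ is feasible, so $\obj(G_1)=-\tau_pp$. For a feasible point of $G_0$, let $I=\{i:|\xi_{i,0}|>\zeta\}$, and for $i\in I$ choose $\sigma(i)$ with $\xi_{i,\sigma(i)}>\zeta$. If $|I|\geq\zeta p$, then (i) gives a constraint \eqref{eq:check} whose left side exceeds $\zeta d\geq\sqrt d$. Therefore $|I|<\zeta p$ and $\sum_i\xi_{i,0}^2\leq(\zeta+\zeta^2)p\leq\eta p$. It follows that
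\[
\obj(G_0)-\obj(G_1)\geq(1-\eta)\tau_pp\geq\tfrac12(1-\eta)\Lambda_{Kk}(\lambda).
\]

\medskip\noindent\textit{Step 3: local shifts.} A \textit{combination} is a family $\nu=(\nu_e)$ of words in $H^\perp$. Its \textit{size} is the number of nonzero words. It defines the equation
\[
\sum_{e,t}\nu_{e,t}\,\delta_{i_{e,t}}=\sum_e\langle\nu_e,\beta_e+\beta_*\rangle
\]
in unknowns $\delta_1,\dots,\delta_p\in\bF_2$. Its \textit{support} is the set of indices whose unknown has a nonzero coefficient.

A combination of size $s\leq\alpha p$ has support of size at least $s$. Indeed, at least $4s$ positions have $\nu_{e,t}=1$. By (ii), at most $3s$ positions of these checks carry an index that occurs more than once among them.

For $I\subset[p]$ with $|I|\leq kd$, let $D_I$ be the set of combinations of size at most $\alpha p$ with support in $I$. All its members have size at most $kd$. Since $2kd\leq\alpha p$, the set $D_I$ is a vector space. Call $\delta\in\bF_2^I$ \textit{admissible} if it satisfies all equations of $D_I$. The empty assignment is admissible, because $D_\emptyset=\{0\}$.

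Let $I\subset I'$ with $|I'|\leq kd$. Admissible assignments on $I'$ restrict to admissible assignments on $I$. Conversely, any linear combination of equations of $D_{I'}$ that eliminates the unknowns outside $I$ is an equation of $D_I$. By linear algebra, every admissible assignment on $I$ therefore extends to one on $I'$.

If $\delta$ is admissible on a set containing all indices of a check $e$, then the combinations using only $e$ give
\begin{equation}\label{eq:coset}
\delta|_e:=(\delta_{i_{e,t}})_{t\in[d]}\in\beta_e+\beta_*+H.
\end{equation}

\medskip\noindent\textit{Step 4: Duplicator's strategy.} Partition the nodes into groups. For each $i$, one group contains $\xi_{i,0}$, $\xi_{i,1}$, and their equality constraint, and has index set $\{i\}$. For each check $e$, one group contains its constraints $(e,a)$, and has the indices of $e$ as its index set. An admissible $\delta$ acts on every group whose indices it covers by
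\[
\xi_{i,\sigma}\mapsto\xi_{i,\sigma+\delta_i},\qquad(e,a)\mapsto(e,a+\delta|_e),
\]
fixing the equality constraints. By \eqref{eq:coset}, this maps each such group of $G_0$ bijectively onto the same group of $G_1$. It preserves the attributes and all edge weights within and between these groups.

Duplicator maintains an admissible assignment on the indices of the pebbled groups that induces the current position. When a pair of pebbles is lifted, she restricts it to the at most $(k-1)d$ indices still in use. For each group separately, she extends the assignment to that group's indices and uses the resulting map on the group. Together these maps form her bijection. She keeps the extension for the group in which Spoiler plays. The pebbled nodes thus always correspond under a partial isomorphism, and Duplicator wins.
\end{proof}

\end{document}
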